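# Sharp limits of a mixed-order splitting algorithm for separable convex optimization: worst-case acceleration versus speed on polyhedral problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhao and Sun proved a nonergodic $O(1/\beta_k)$ rate for a primal-dual splitting algorithm with step sizes $\alpha_k$, time scale $\beta_k$ and extrapolation coefficient $\delta$. We study how far this rate can be improved without strong convexity.

First, for arbitrary predetermined parameters, the worst-case error at some iteration in $(N/2,N]$ is at least a constant times the smaller of $N^{-1/2}$ and the mean of $\alpha_k/(\alpha_k+\delta)$ over that range. The worst case is taken over normalized initial data and constraint operators of any norm. For $\alpha_k=k^{-p}$ with $1/2\le p\le1$, no time scale therefore beats the order $k^{-p}$.

Second, take admissible parameters with constant $\alpha_k\beta_k$, square-summable steps and a rapidly vanishing Tikhonov term. On every polyhedral problem they give the rate $\prod_{j\le k}(1+\alpha_j/\delta)^{-1}$, and a scalar example attains it.

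Third, the two rates conflict. If $\inf\alpha_k\beta_k>0$ and the Tikhonov parameters are bounded, a worst-case rate $O(k^{-p})$ with $1/2<p<1$ forces an error of at least $\exp(-Ck^{1-p})$ on a fixed polyhedral problem, and $p=1$ forces a polynomial error. Both bounds are sharp up to the constant in the exponent.

## 1. Introduction

Let $\mathcal X,\mathcal Y,\mathcal Z$ be Euclidean spaces. We are concerned with the problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \Phi(x,y):=f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$

where $f,g$ are proper closed convex functions and $A,B$ are linear. Write $w=(x,y)$ and $Kw=Ax+By$. We assume that the Lagrangian $\mathcal L(w,\lambda)=\Phi(w)+\langle\lambda,Kw-b\rangle$ has a saddle point. The saddle points then form a product $\mathbb S\times\Lambda$ of closed convex sets. With $\Phi^*$ the optimal value, the gap

$$\mathcal G(w,\mu):=\mathcal L(w,\mu)-\Phi^*$$

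is nonnegative for every $\mu\in\Lambda$. We call (1.1) *polyhedral* if the epigraphs of $f$ and $g$ are polyhedra. Linear programs and $\ell_1$-regularized least absolute deviation (LAD-LASSO) problems are examples.

Li, Zhao and Sun [1, Algorithm 2] obtained a primal-dual splitting algorithm (PDSA) for (1.1) by discretizing a mixed-order dynamical system. They bounded its gap, objective residual and feasibility violation by $O(1/\beta_k)$. Without strong convexity, their hypotheses require $\alpha_k\beta_k$ to be nonincreasing when $B\neq0$, so this bound is never better than $O(\alpha_k)$.

This raises three questions. Could a time scale outside those hypotheses do better? What is the true rate on polyhedral problems, such as those in their experiments? Can the parameters be chosen to be good in both respects?

### 1.1. Literature review

For the alternating direction method of multipliers (ADMM) with a fixed penalty, Davis and Yin [2] proved a nonergodic $o(k^{-1/2})$ rate and showed that the exponent is optimal. Chen et al. [3] recently gave $\Omega(k^{-1/2})$ lower bounds for the KKT residual of both the last and the averaged iterate, again with a fixed penalty. On polyhedral problems, in contrast, ADMM converges linearly [4].

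Nonergodic $O(1/k)$ rates were obtained through extrapolation by Li and Lin [5], Tran-Dinh and Zhu [6], Sabach and Teboulle [7], and Luo and Zhang [8]. In [8] an equality ties the step size to the time scale, and [1] relaxes it to an inequality. The oracle lower bounds in [5, 9, 10] show that the order $1/k$ is optimal. They do not say which parameters a given algorithm must use to reach or approach that order.

There are analogues of our questions in unconstrained optimization. Nesterov's dynamics can converge only polynomially even under quadratic growth [11]. Arjevani and Shamir [12] limited the ability of methods with predetermined coefficients to exploit unknown strong convexity. Ma and Chen [13] proved a lower bound for gradient descent with predetermined step size schedules. For extrapolated splitting schemes, we know of no published lower bound that depends on the step sizes and covers every time scale. Nor do we know of a determination of the rate of PDSA on polyhedral problems.

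Several of our tools are borrowed. Dividing the edges of a path between two functions is a standard device in lower bounds [9]. The recursion for reflection coefficients and the derivative identity in Lemma 3 come from transmission-line and network theory [14, 15]. The positivity argument in that lemma is the usual one for passage times of birth-and-death chains. Section 4 uses Hoffman's bound [16], in the spirit of the error-bound analysis of Hong and Luo [17].

### 1.2. Main contributions

Throughout, the strong convexity parameters of PDSA are zero, and all other parameters are fixed before the problem is chosen. Let $W_n$ be the worst-case error after $n$ iterations, defined in (2.4) with no restriction on $\|A\|$ and $\|B\|$. Put

$$\sigma_k=1+\frac{\alpha_k}{\delta},\qquad a_k=1-\frac1{\sigma_k}=\frac{\alpha_k}{\alpha_k+\delta},\qquad \Pi_k=\prod_{j=1}^k\frac1{\sigma_j},\qquad\Pi_0=1.$$

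**(i)** For all parameters and all $N$, with an absolute constant $\kappa>0$,

$$\max_{N/2<n\le N}W_n\ \ge\ \kappa\min\Big\{\frac1{\sqrt N},\ \frac1N\sum_{N/2<k\le N}a_k\Big\}.$$

No monotonicity, growth or stability condition is imposed on the time scale (Theorem 1).

**(ii)** Suppose that the conditions of [1] hold with constant $\alpha_k\beta_k$, that $\sum\alpha_k^2<\infty$, and that the Tikhonov parameters satisfy $\sum\epsilon_k/\Pi_k<\infty$. Then the error is $O(\Pi_k)$ on every polyhedral problem, and this order is attained (Theorem 2 and Proposition 3). Neither uniqueness nor strict complementarity is needed. For the LAD-LASSO parameters of [1], the guarantee improves from $O(1/k)$ to $O(k^{-5/3})$.

**(iii)** Suppose that $\inf\alpha_k\beta_k>0$ and $\sup\epsilon_k<\infty$. Then every worst-case rate $o(n^{-1/2})$ excludes linear convergence on some polyhedral problem. For each worst-case exponent in $(1/2,1]$, we find the best compatible polyhedral rate, up to the constant in its exponent (Theorem 3).

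### 1.3. Outlines

Section 2 recalls the algorithm and identifies a scaling limit. Section 3 proves the worst-case lower bound. Section 4 treats polyhedral problems, and Section 5 derives the trade-off.

## 2. The splitting algorithm and its scaling limit

The parameters are $\delta,\gamma>0$ and sequences $\alpha_k,\beta_k>0$, $\epsilon_k\ge0$ for $k\ge1$. Set $\tau_k=\alpha_k\beta_k$. Starting from $w_0=\hat w_0\in\operatorname{dom}\Phi$, $d_0=0$ and $\lambda_0$, PDSA generates

$$\begin{cases}
d_k=(w_k-w_{k-1})/\alpha_k,\qquad \hat w_k=(\hat x_k,\hat y_k)=w_k+\delta d_k,\\[2pt]
\lambda_k=\lambda_{k-1}+\tau_k(K\hat w_k-b),\qquad s_k=\tau_kB(\hat y_k-\hat y_{k-1}),\\[2pt]
d_k-d_{k-1}+\gamma\alpha_kd_k+\tau_k\big(\xi_k+\epsilon_kw_k+K^\top\lambda_k-(A^\top s_k,0)\big)=0,
\end{cases}\tag{2.1}$$

with $\xi_k\in\partial\Phi(w_k)$. This is scheme (2.2) of [1] with its semi-implicit multipliers (2.4). Our $w_k$ and $\hat w_k$ are called $(x_{k+1},y_{k+1})$ and $(Z^\delta_{k+1},H^\delta_{k+1})$ there. Each iteration solves one strongly convex subproblem in $x$ and then one in $y$.

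We write

$$r_k=Kw_k-b,\qquad \nu=\gamma-\frac1\delta,\qquad q_k=\frac{\hat w_k-\hat w_{k-1}}\delta=\sigma_kd_k-d_{k-1}.$$

Then $w_k=(1-a_k)w_{k-1}+a_k\hat w_k$, and the last line of (2.1) becomes

$$q_k+\nu\alpha_kd_k+\tau_k\big(\xi_k+\epsilon_kw_k+K^\top(\lambda_k-s_k)+(0,B^\top s_k)\big)=0.\tag{2.2}$$

An *instance* consists of a problem (1.1), a saddle point $(w^*,\lambda^*)$ and a starting point. It is *normalized* if

$$\max\big\{\|w^*\|,\ \|w_0-w^*\|,\ \|\lambda_0-\lambda^*\|,\ \|A\|\|x_0-x^*\|,\ \|B\|\|y_0-y^*\|,\ \mathcal G(w_0,\lambda^*)\big\}\le1.\tag{2.3}$$

For given parameters, define

$$W_n:=\sup\big\{\mathcal G(w_n,\lambda^*)+\|r_n\|\big\}\in[0,+\infty],\tag{2.4}$$

where the supremum runs over normalized instances of all dimensions.

Our upper bounds use the hypotheses of [1, Theorem 2] with constant $\tau_k$.

**Assumption 1.** We have $\delta\gamma\ge1$ and $\alpha_k\beta_k=\tau$ for all $k$. The time scale tends to infinity and satisfies $\beta_k\le\beta_{k+1}\le\sigma_k\beta_k$. The sequence $\{\epsilon_k\}$ is nonincreasing and summable.

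The next lemma is essentially [1, Theorem 2]. We include the proof because we need its dissipation term and its uniformity over (2.3). From now on, $\Delta$ denotes the backward difference in $k$.

**Lemma 1.** *Suppose that Assumption 1 holds. On every instance, $\{(w_k,\lambda_k)\}$ is bounded, $r_k\to0$, and*

$$\mathcal D_k:=\|q_k\|^2+2\nu\alpha_k\|d_k\|^2$$

*is summable. Moreover, $W_n=O(1/\beta_n)$.*

**Proof.** Let $J_k=\mathcal G(\cdot,\lambda^*)+\frac{\epsilon_k}2\|\cdot\|^2$ and

$$\mathcal E_k=\delta^2\beta_{k+1}J_{k+1}(w_k)+\tfrac12\|\hat w_k-w^*\|^2+\tfrac{\delta\nu}2\|w_k-w^*\|^2+\tfrac\delta2\|\lambda_k-\lambda^*\|^2+\tfrac{\delta\tau^2}2\|B(\hat y_k-y^*)\|^2.$$

Take the inner product of (2.2) with $\delta(\hat w_k-w^*)$. The first two terms contribute at least

$$\tfrac12\Delta\|\hat w_k-w^*\|^2+\tfrac{\delta\nu}2\Delta\|w_k-w^*\|^2+\tfrac{\delta^2}2\mathcal D_k.$$

The subgradient $\xi_k+\epsilon_kw_k+K^\top\lambda^*\in\partial J_k(w_k)$ contributes at least

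$$\delta\tau\big(J_k(w_k)-J_k(w^*)\big)+\delta^2\beta_k\big(J_k(w_k)-J_k(w_{k-1})\big).$$

The remaining terms contribute exactly

$$\tfrac\delta2\Delta\|\lambda_k-\lambda^*\|^2+\tfrac{\delta\tau^2}2\Delta\|B(\hat y_k-y^*)\|^2+\tfrac\delta2\|\Delta\lambda_k-s_k\|^2.$$

Since $\tau+\delta\beta_k\ge\delta\beta_{k+1}$ and $J_k\ge J_{k+1}\ge0$, we get

$$\mathcal E_k+\tfrac{\delta^2}2\mathcal D_k\le\mathcal E_{k-1}+\tfrac{\delta\tau}2\epsilon_k\|w^*\|^2.$$

Thus $\mathcal E_k$ is bounded and $\mathcal D_k$ is summable. The points $w_k$ are bounded because they are convex combinations of the $\hat w_j$.

Put $\tilde\lambda_k=\lambda_k-\delta\beta_{k+1}r_k$. The multiplier update reads $\lambda_k-\tilde\lambda_{k-1}=\delta\sigma_k\beta_kr_k$, so

$$\tilde\lambda_k=\chi_k\tilde\lambda_{k-1}+(1-\chi_k)\lambda_k,\qquad\chi_k=\frac{\beta_{k+1}\Pi_k}{\beta_k\Pi_{k-1}}\in[\sigma_k^{-1},1].\tag{2.5}$$

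Hence $\tilde\lambda_k-\lambda^*$ is bounded, and so is $\beta_{k+1}r_k$. Under (2.3), the bounds on $\mathcal E_k$ and $\beta_{k+1}r_k$ depend only on the parameters. ∎

For the lower bound, we rescale the problem so that the terms of (2.2) that do not involve $f,g,A,B$ disappear.

**Proposition 1.** *Let the parameters be arbitrary. Let $F,G\ge0$ be closed convex functions on a Euclidean space with $F(0)=G(0)=0$. Suppose that $u_0=0$, $\hat v_0=v_0$, $\max\{\|v_0\|,\|\lambda_0\|,G(v_0)\}\le1$, and that for $1\le k\le n$,*

$$\begin{cases}
u_k=(1-a_k)u_{k-1}+a_k\hat u_k,\qquad v_k=(1-a_k)v_{k-1}+a_k\hat v_k,\\
-\lambda_{k-1}-\tau_k(\hat u_k-\hat v_{k-1})\in\partial F(u_k),\\
\lambda_k=\lambda_{k-1}+\tau_k(\hat u_k-\hat v_k)\in\partial G(v_k).
\end{cases}\tag{2.6}$$

*Then $W_n\ge F(u_n)+G(v_n)$.*

**Proof.** For $M\ge1$, take $f=F(M\cdot)$, $g=G(M\cdot)$, $A=-B=MI$, $b=0$ and $w_0=(0,v_0/M)$. With the saddle point $(0,0)$, this instance is normalized.

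Divide the last line of (2.1) by $M\tau_k$, and use $Mx_k,My_k$ as variables. The resulting inclusions differ from (2.6) by $M^{-2}$ times linear expressions whose coefficients do not depend on $M$. Each is solved by a proximal map of $F/t$ or $G/t$, where $t\to\tau_k/a_k>0$ as $M\to\infty$.

Proximal maps are jointly continuous in the point and the positive parameter. By induction, $(Mx_k,My_k)\to(u_k,v_k)$ for $k\le n$, and the multipliers converge as well. Lower semicontinuity of $F$ and $G$ gives the claim. ∎

## 3. Lower bounds for arbitrary time scales

In this section the parameters are arbitrary. The hard instance is a consensus problem on a path, with a piecewise linear cost at one end. The initial error travels along the path and reaches that end near iteration $n$. We must shape it so that the primal and dual values at the end both increase, whatever the sequence $\{\tau_k\}$ is. These values then lie on the graph of a convex subdifferential.

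Given a real sequence $\psi\in\ell^2(\mathbb Z)$, set $\phi_0=\ell_0=\psi$ and

$$\begin{aligned}
o_k(j)&=\tfrac12\big[\phi_{k-1}(j)+\phi_{k-1}(j+1)\big]+\tfrac1{2\tau_k}\big[\ell_{k-1}(j+1)-\ell_{k-1}(j)\big],\\
\phi_k(j)&=\tfrac12\big[o_k(j)+o_k(j-1)\big],\\
\ell_k(j)&=\ell_{k-1}(j)+\tfrac{\tau_k}2\big[o_k(j)-o_k(j-1)\big].
\end{aligned}\tag{3.1}$$

In differences, terms with iteration index $-1$ are zero. Define

$$\omega_{0,n}=1,\qquad\omega_{m,n}=1-\prod_{k=m}^n(1-a_k)\quad(1\le m\le n).$$

These weights are nondecreasing in $n$ and nonincreasing in $m$.

**Lemma 2.** *Suppose that $\psi\ne0$ and that $\Delta\phi_k(0)\ge0$ and $\Delta\ell_k(0)\ge0$ for $0\le k\le n$. Then, for $1\le m\le n$,*

$$W_n\ge\frac{\omega_{m,n}}{2\|\psi\|^2}\sum_{k=0}^m\ell_k(0)\,\Delta\phi_k(0).$$

**Proof.** By homogeneity, assume $2\|\psi\|^2=1$. In (3.1), the values $\phi_k(j),\ell_k(j)$ depend only on the preceding values at $j-1,j,j+1$. We may therefore replace $\psi(j)$ by zero for $|j|>n$ without changing $\phi_k(0),\ell_k(0)$ for $k\le n$. After this truncation, $\ell_k(2n+1)=0$ for $k\le n$.

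Let $t_0=\psi(0)$ and $t_k=(1-a_k)t_{k-1}+a_k\phi_k(0)$. Induction gives

$$t_k=\sum_{j=0}^k\omega_{j,k}\,\Delta\phi_j(0),\tag{3.2}$$

so $0=t_{-1}\le t_0\le\dots\le t_n$. Let $h$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\ell_k(0)$ on $[t_{k-1},t_k]$, and has slope $\ell_n(0)$ beyond $t_n$. It is convex and nonnegative, and $\ell_k(0)\in\partial h(t_k)$.

On $\mathbb R^{4n+2}$, with coordinates numbered from $0$ and with $\iota$ denoting an indicator function, put

$$F(u)=\iota\{u^{2j}=u^{2j+1},\ 0\le j\le2n\},\qquad G(v)=h(v^0)+\iota\{v^{2j-1}=v^{2j},\ 1\le j\le2n\}.$$

For all coordinates in this range, define

$$\hat u_k^{2j}=\hat u_k^{2j+1}=o_k(j),\qquad\hat v_k^{2j-1}=\hat v_k^{2j}=\phi_k(j),\qquad\lambda_k^{2j}=-\lambda_k^{2j-1}=\ell_k(j).$$

Let $u_0=0$ and $v_0=\hat v_0$, and define $u_k,v_k$ by the first line of (2.6). Then $u_k\in\operatorname{dom}F$, $v_k\in\operatorname{dom}G$ and $v_k^0=t_k$.

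By the first line of (3.1), the coordinates $2j$ and $2j+1$ of $\lambda_{k-1}+\tau_k(\hat u_k-\hat v_{k-1})$ sum to zero. This is the inclusion for $F$. The other two lines of (3.1) give the multiplier update. The inclusion for $G$ follows from

$$\lambda_k^0\in\partial h(t_k),\qquad\lambda_k^{2j-1}+\lambda_k^{2j}=0,\qquad\lambda_k^{4n+1}=0.$$

Finally, $\|v_0\|,\|\lambda_0\|\le1$ and $G(v_0)=\psi(0)^2\le1$. Proposition 1, (3.2) and the monotonicity of $\ell_k(0)$ now yield

$$W_n\ge h(t_n)=\sum_{k=0}^n\ell_k(0)\Delta t_k\ge\sum_{j=0}^n\omega_{j,n}\,\ell_j(0)\Delta\phi_j(0).$$

It remains to keep the terms with $j\le m$. ∎

We next examine exponential solutions of (3.1). For complex $\zeta$, put

$$c=c(\zeta)=\frac{(\zeta+1)^2}{4\zeta},\qquad z=z(\zeta)=\frac{\zeta-1}{\zeta+1},\qquad\text{so that}\quad 1-z^2=\frac1c.$$

The initial sequence $\zeta^j$ produces $\phi_k(j)=P_k(\zeta)\zeta^j$ and $\ell_k(j)=Q_k(\zeta)\zeta^j$. Here $P_k,Q_k$ are the Laurent polynomials given by $P_0=Q_0=1$ and

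$$P_k=c\,(P_{k-1}+zQ_{k-1}/\tau_k),\qquad Q_k=c\,(Q_{k-1}+\tau_kzP_{k-1}).\tag{3.3}$$

Equivalently, for $k\ge1$,

$$\Delta P_k=zQ_k/\tau_k,\qquad\Delta Q_k=\tau_kzP_k.\tag{3.4}$$

Fix an integer $N\ge1$, and set

$$\eta=N^{-1/2},\qquad\zeta_0=e^\eta,\qquad c_0=\cosh^2(\eta/2),\qquad z_0=\tanh(\eta/2).$$

Every member of $\mathcal R_n=\{\Delta P_k,\Delta Q_k:0\le k\le n\}$ is positive at $\zeta_0$. Hence

$$S_n:=\sum_{k=0}^nQ_k(\zeta_0)\,\Delta P_k(\zeta_0)$$

increases with $n$, starting from $S_0=1$.

**Lemma 3.** *Let $Y_n=Q_n/P_n$ and $\mathbb E=\{|\zeta|\ge1\}\cup\{\infty\}$.*

*(a) The rational function $P_n/(\zeta+1)^n$ has no zeros or poles in $\mathbb E$. The function $Y_n$ is finite on $\mathbb E$ and has positive real part there. On the unit circle, $|P_n|^2\operatorname{Re}Y_n=c^n$.*

*(b) If $R\in\mathcal R_n$, $|\zeta|>1$ and $|c(\zeta)|\ge c_0$, then*

$$\left|\frac{R(\zeta)}{P_n(\zeta)}\right|\le\frac{|z|^2}{z_0^2}\,\frac{R(\zeta_0)}{P_n(\zeta_0)}.$$

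*(c) With $c=c(e^{\mathrm it})=\cos^2(t/2)$,*

$$\frac{P_n(\zeta_0)^2}{2\pi}\int_{-\pi}^{\pi}\frac{(c_0-1)\,c\,\sinh\eta}{(c_0-c)^2}\operatorname{Re}Y_n(e^{\mathrm it})\,dt\le2c_0^nS_n.$$

**Proof.** (a) By (3.3),

$$\tau_kP_k+Q_k=\frac{\zeta+1}2(\tau_kP_{k-1}+Q_{k-1}),\qquad\tau_kP_k-Q_k=\frac{\zeta+1}{2\zeta}(\tau_kP_{k-1}-Q_{k-1}).\tag{3.5}$$

Consequently,

$$\frac{\tau_k-Y_k}{\tau_k+Y_k}=\frac1\zeta\,\frac{\tau_k-Y_{k-1}}{\tau_k+Y_{k-1}},\qquad P_k=\frac{\zeta+1}2\,\frac{\tau_k+Y_{k-1}}{\tau_k+Y_k}\,P_{k-1}.$$

The map $Y\mapsto(\tau_k-Y)/(\tau_k+Y)$ sends the open right half-plane onto the open unit disk. The first two assertions follow by induction from $Y_0=1$. On the unit circle, subtracting the squared moduli in (3.5) gives $\operatorname{Re}(\overline{P_k}Q_k)=c\operatorname{Re}(\overline{P_{k-1}}Q_{k-1})$, which proves the third.

(b) Put $X=1/c$. In the region considered, $|X|\le1/c_0<1$ and $\operatorname{Re}z>0$, so $z=\sqrt{1-X}$ with the principal branch. Let $\tau_0=1$ and $\rho_k=1-zY_k/\tau_k$. By (3.4), $\rho_k=P_{k-1}/P_k$ for $k\ge1$, and

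$$\rho_0=1-\sqrt{1-X},\qquad\rho_k=\frac{\tau_kX}{\tau_k+\tau_{k-1}-\tau_{k-1}\rho_{k-1}}.$$

By induction, each $\rho_k$ is a power series in $X$ with nonnegative coefficients summing to one. Therefore $(1-\rho_k)/(1-X)$ also has nonnegative coefficients.

For $R=1$, $R=\Delta P_k$ and $R=\Delta Q_k$ with $k\ge1$, the quotient $R/(z^2P_n)$ equals, respectively,

$$\frac{\rho_1\cdots\rho_n}{1-X},\qquad\frac{1-\rho_k}{1-X}\,\rho_{k+1}\cdots\rho_n,\qquad\frac{\tau_k}{\sqrt{1-X}}\,\rho_{k+1}\cdots\rho_n.$$

Each has nonnegative coefficients. Its modulus is therefore at most its value at $X=1/c_0$.

(c) Regard $Y_k$ as a function of $z$, and put $E_k=P_k^2(Y_k-z\,dY_k/dz)$. Differentiating the identity $Y_{k-1}=(Y_k-\tau_kz)/(1-zY_k/\tau_k)$ and using (3.4), we obtain

$$E_0=1,\qquad E_k=c\,(E_{k-1}+2Q_{k-1}\Delta P_k).$$

Thus $E_n(\zeta_0)\le2c_0^nS_n$. By (a), Poisson's formula for the exterior of the disk gives, for every $\eta>0$,

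$$Y_n(e^\eta)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sinh\eta}{\cosh\eta-\cos t}\operatorname{Re}Y_n(e^{\mathrm it})\,dt.$$

The operator $1-z\,d/dz=1-\sinh\eta\,d/d\eta$ transforms the kernel into

$$\frac{\sinh\eta\,(\cosh\eta-1)(1+\cos t)}{(\cosh\eta-\cos t)^2}=\frac{(c_0-1)\,c\,\sinh\eta}{(c_0-c)^2}.$$

Hence the left side of (c) equals $E_n(\zeta_0)$. ∎

The sequence $\zeta_0^j$ has the monotonicity required by Lemma 2, but it is not square summable. The next proposition replaces it by a sequence of controlled norm that retains at least half of every increment.

**Proposition 2.** *For $1\le n\le N$, there is a real $\psi\in\ell^2(\mathbb Z)$ with $\|\psi\|^2\le\frac52e^{16}\sqrt N\,S_n$ such that*

$$\Delta\phi_k(0)\ge\tfrac12\Delta P_k(\zeta_0),\qquad\Delta\ell_k(0)\ge\tfrac12\Delta Q_k(\zeta_0)\qquad(0\le k\le n).$$

**Proof.** Let $L=\lceil7/\eta\rceil$ and

$$\Psi(\zeta)=\frac{P_n(\zeta_0)}{P_n(\zeta)}\Big(\frac{c(\zeta)}{c_0}\Big)^N\Big(\frac{\zeta_0}\zeta\Big)^L\frac1{\zeta_0-\zeta},\qquad\psi(j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\zeta^j\Psi(\zeta)\,d\zeta.$$

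The function $\Psi$ is rational with real coefficients, so $\psi$ is real. By Lemma 3(a), its only pole in $1\le|\zeta|<\infty$ is $\zeta_0$, with residue $-1$.

*The increments.* By linearity of (3.1), each increment in the statement equals $I(R)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}R\Psi\,d\zeta$ for the corresponding $R\in\mathcal R_n$. Let $\Gamma$ be the curve $\zeta=e^{s+\mathrm it}$, $|t|\le\pi$, where $s=s(t)>0$ solves

$$\sinh^2(s/2)=\sinh^2\eta+\sin^2(t/2).$$

Then $s\ge2\eta$. Also $s\ge|t|/2$, since $\sin(t/2)\ge\sinh(t/4)$ on $[0,\pi]$. Moreover, $|s'|=|\sin t|/\sinh s\le1$. The residue theorem gives

$$I(R)=R(\zeta_0)+\frac1{2\pi\mathrm i}\oint_\Gamma R\Psi\,d\zeta.$$

On $\Gamma$ we have $|c|=\sinh^2(s/2)+\cos^2(t/2)=\cosh^2\eta\ge c_0$. Furthermore,

$$\Big|\frac c{c_0}\Big|^N\le e,\qquad\Big|\frac{\zeta_0}\zeta\Big|^L\le e^{-7(s-\eta)/\eta},\qquad\frac{|d\zeta|}{|\zeta-\zeta_0|}\le\frac{\sqrt2\,dt}{1-e^{-\eta}}\le\frac{2\sqrt2}\eta\,dt,$$

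and

$$\frac{|z|^2}{z_0^2}\le\frac{2\sinh^2(s/2)}{\sinh^2(\eta/2)}\le2e^{3(s-\eta)/\eta}.$$

The last step integrates the bound $\coth(s/2)\le1+2/s\le3/\eta$, valid for $s\ge\eta$. Since $s-\eta\ge s/2\ge\max\{\eta,|t|/4\}$, Lemma 3(b) gives

$$\frac{|I(R)-R(\zeta_0)|}{R(\zeta_0)}\le\frac{2\sqrt2\,e}{\pi\eta}\int_{\mathbb R}e^{-\max\{4,|t|/\eta\}}dt=\frac{20\sqrt2}{\pi e^3}<\frac12.$$

*The norm.* On the unit circle, $0\le c\le1$ and $|\zeta_0-\zeta|^2=4\zeta_0(c_0-c)$. Parseval's identity, Lemma 3(a), $n\le N$ and $L\eta\le8$ imply

$$\|\psi\|^2\le\frac{e^{16}}{4c_0^{2N}}\cdot\frac{P_n(\zeta_0)^2}{2\pi}\int_{-\pi}^\pi\frac{c^N}{c_0-c}\operatorname{Re}Y_n(e^{\mathrm it})\,dt.$$

We have $c^{N-1}(1-c)\le1/N\le4(c_0-1)$, and so $c^{N-1}(c_0-c)\le5(c_0-1)$. Thus $c^N/(c_0-c)$ is at most $5/\eta$ times the kernel in Lemma 3(c). That lemma gives the stated bound. ∎

**Theorem 1.** *Let $\delta,\gamma,\alpha_k,\beta_k>0$ and $\epsilon_k\ge0$ be arbitrary, and let $\kappa=10^{-10}$. For every $N\ge1$,*

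$$W_N\ge\frac{\kappa\,a_N}{\sqrt N},\qquad\max_{N/2<n\le N}W_n\ge\kappa\min\Big\{\frac1{\sqrt N},\ \frac1N\sum_{N/2<k\le N}a_k\Big\}.\tag{3.6}$$

**Proof.** Lemma 2 and Proposition 2 give

$$W_n\ge\frac{\omega_{m,n}}{20e^{16}\sqrt N}\,\frac{S_m}{S_n}\qquad(1\le m\le n\le N).\tag{3.7}$$

The choice $m=n=N$ proves the first inequality.

We also apply Lemma 2 to the sequence equal to $\zeta_0^j$ for $|j|\le N$ and to zero elsewhere. It satisfies $\phi_k(0)=P_k(\zeta_0)$ and $\ell_k(0)=Q_k(\zeta_0)$ for $k\le N$. Its squared norm is at most $(2N+1)e^{2\sqrt N}\le e^{4\sqrt N}$. Hence

$$W_n\ge\tfrac12\,\omega_{m,n}\,S_m\,e^{-4\sqrt N}.\tag{3.8}$$

Group the integers $k\in(N/2,N]$ by the value of $\min\{\lfloor\log S_k\rfloor,\lceil4\sqrt N\rceil\}$. Since $S_k\ge1$ is increasing, this produces at most $6\sqrt N$ intervals. One of them, say $[m,n]$, satisfies

$$\sum_{k=m}^na_k\ge\frac1{6\sqrt N}\sum_{N/2<k\le N}a_k.$$

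By construction, either $S_n\le eS_m$ or $S_m\ge e^{4\sqrt N}$. Using (3.7) in the first case and (3.8) in the second, we get $W_n\ge\omega_{m,n}/(20e^{17}\sqrt N)$. Finally,

$$\omega_{m,n}\ge1-\exp\Big(-\sum_{k=m}^na_k\Big)\ge\frac12\min\Big\{1,\sum_{k=m}^na_k\Big\},$$

and $240e^{17}<10^{10}$. ∎

**Corollary 1.** *Let $\alpha_k=k^{-p}$ with $1/2\le p\le1$. For every choice of the other parameters, $\limsup_{n\to\infty}n^pW_n>0$. If $\beta_k=k^p$, $\delta\le1$, $\delta\gamma\ge1$ and $\epsilon_k=0$, then $W_n=O(n^{-p})$.*

**Proof.** The first claim follows from (3.6). The second follows from Lemma 1, because $\delta((k+1)^p-k^p)\le1=\alpha_k\beta_k$. ∎

**Remark 1.** The instances behind Theorem 1 are polyhedral and have $\lambda^*=0$. The same bounds therefore hold for the worst-case objective residual alone. Their dimension is $O(N)$, and their operator norms depend on $N$ and on the parameters. The theorem concerns guarantees that are uniform over (2.3), as the one in Lemma 1 is. It does not address parameters tuned to $\|A\|$ and $\|B\|$. We have not optimized $\kappa$.

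## 4. Exact convergence rate on polyhedral problems

We now fix a polyhedral problem. The constants in this section may depend on the instance and on the parameters. We recall Hoffman's bound and derive one consequence for the iterates.

**Lemma 4** ([16]). *If the polyhedron $\mathcal P=\{v:Hv\le h\}$ is nonempty, then there is $C$ such that $\operatorname{dist}(v,\mathcal P)\le C\|(Hv-h)_+\|$ for all $v$.*

**Lemma 5.** *Suppose that Assumption 1 holds and that (1.1) is polyhedral. For all large $k$, there is $\mu_k\in\Lambda$ such that, with $e_k=\|\lambda_k-\mu_k\|$,*

$$\mathcal G(w_k,\mu_k)=0,\qquad e_k^2\le C(\mathcal D_k+\epsilon_k^2),\qquad\operatorname{dist}(w_k,\mathbb S)\le C\|r_k\|.$$

**Proof.** We have $\|s_k\|\le\delta\tau\|B\|\|q_k\|$. By (2.2) and Lemma 1,

$$\|\xi_k+K^\top\lambda_k\|^2\le C(\mathcal D_k+\epsilon_k^2)\to0.$$

The graph of $\partial\Phi$ is a finite union of products $\mathcal F\times\mathcal N$ of polyhedra, one for each pattern of active affine pieces and constraints. For large $k$, the pair $(w_k,\xi_k)$ lies in a product that is visited infinitely often. For such a product, taking a convergent subsequence shows that both polyhedra

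$$\{w\in\mathcal F:Kw=b\},\qquad\{\mu:-K^\top\mu\in\mathcal N\}$$

are nonempty. By the optimality conditions, they are contained in $\mathbb S$ and $\Lambda$, respectively.

Let $\mu_k$ be the projection of $\lambda_k$ onto the second polyhedron. Lemma 4 gives both estimates, with one constant for the finitely many products. Since $-K^\top\mu_k\in\partial\Phi(w_k)$, the point $w_k$ minimizes $\mathcal L(\cdot,\mu_k)$. Thus $\mathcal G(w_k,\mu_k)=0$. ∎

**Theorem 2.** *Suppose that Assumption 1 holds, that $\sum\alpha_k^2<\infty$, and that $\sum\epsilon_k/\Pi_k<\infty$. On every polyhedral instance,*

$$|\Phi(w_k)-\Phi^*|+\|r_k\|+\operatorname{dist}(w_k,\mathbb S)=O(\Pi_k).$$

**Proof.** By Lemma 5, $\Phi(w_k)-\Phi^*=-\langle\mu_k,r_k\rangle$ with $\mu_k$ bounded. It therefore suffices to show that $\|r_k\|=O(\Pi_k)$. We work with large $k$ and write

$$\bar r_k=\|r_k\|/\Pi_k,\qquad\bar e_k=e_k/\Pi_k,\qquad\bar\epsilon_k=\epsilon_k/\Pi_k.$$

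*Step 1: the multiplier error controls feasibility.* For every $\mu\in\Lambda$, we have $\langle\mu-\mu_k,r_k\rangle=\mathcal G(w_k,\mu)\ge0$. Thus $-r_k$ is normal to $\Lambda$ at $\mu_k$, and

$$\delta\beta_{k+1}\|r_k\|=\operatorname{dist}(\mu_k-\delta\beta_{k+1}r_k,\Lambda)\le\operatorname{dist}(\tilde\lambda_k,\Lambda)+e_k.$$

Put $D_k=\operatorname{dist}(\tilde\lambda_k,\Lambda)/(\delta\beta_{k+1}\Pi_k)$. Note that $1-\chi_k\le\alpha_k/\delta$ and $1/\beta_{k+1}\le\alpha_k/\tau$. The preceding inequality, (2.5) and the convexity of the distance give

$$\bar r_k\le D_k+C\alpha_k\bar e_k,\qquad D_k\le D_{k-1}+C\alpha_k^2\bar e_k.\tag{4.1}$$

*Step 2: feasibility controls the multiplier error in mean square.* Let $d_k^y$ be the $y$-component of $d_k$, and define

$$T_k=\|d_k\|^2+\delta\tau^2\|Bd_k^y\|^2,$$

$$V_k(w,\lambda,\mu)=\sigma_k\Big(2\beta_k\mathcal G(w,\mu)+\frac1\delta\|\lambda-\mu\|^2\Big),\qquad U_k=\min_{\mu\in\Lambda}V_{k+1}(w_k,\lambda_k,\mu).$$

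Choosing $\mu=\mu_k$ and using Lemma 5, we find $C_1\ge1$ with

$$U_k+e_k^2\le C_1(\mathcal D_k+\epsilon_k^2).\tag{4.2}$$

Now let $\mu$ attain the minimum defining $U_{k-1}$. Take the inner product of (2.2) with $2\sigma_kd_k$. Since $q_k=\sigma_kd_k-d_{k-1}$,

$$2\sigma_k\big(\langle q_k,d_k\rangle+\tau\langle s_k,Bd_k^y\rangle\big)=\sigma_k^2T_k-T_{k-1}+\|q_k\|^2+\tfrac1\delta\|s_k\|^2.$$

By convexity,

$$\tau\langle\xi_k+K^\top\mu,d_k\rangle\ge\beta_k\big(\mathcal G(w_k,\mu)-\mathcal G(w_{k-1},\mu)\big).$$

From $\delta\tau Kd_k=\Delta\lambda_k-\tau r_k$, we obtain

$$2\delta\tau\langle\lambda_k-\mu-s_k,Kd_k\rangle\ge\Delta\|\lambda_k-\mu\|^2-\|s_k\|^2-2\tau\langle\lambda_k-\mu-s_k,r_k\rangle.$$

Write $V=V_k(w_k,\lambda_k,\mu)$. These three relations and the boundedness of $w_k$ yield

$$\sigma_k^2T_k+V+\mathcal D_k\le T_{k-1}+U_{k-1}+\Big[\frac{\alpha_k}{\delta^2}\|s_k\|^2+\frac{2\sigma_k\tau}\delta\langle\lambda_k-\mu-s_k,r_k\rangle\Big]+C\epsilon_k\sqrt{T_k}.$$

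Let $\vartheta=1/(4C_1)$. We have $\|s_k\|^2\le C\mathcal D_k$ and $\alpha_k\to0$. By Young's inequality, the bracket is eventually at most $\frac12\mathcal D_k+\vartheta V+C\|r_k\|^2$.

Next, $V\ge U_k/\sigma_k$, because $\sigma_{k+1}\le\sigma_k$ and $\beta_{k+1}\le\sigma_k\beta_k$. By (4.2), $\frac12\mathcal D_k\ge2\vartheta(U_k+e_k^2)-\frac12\epsilon_k^2$. Since $\sigma_k\to1$, we eventually have $(1-\vartheta)/\sigma_k+2\vartheta\ge\sigma_k^2$. It follows that

$$\sigma_k^2(T_k+U_k)+2\vartheta e_k^2\le T_{k-1}+U_{k-1}+C\big(\|r_k\|^2+\epsilon_k^2+\epsilon_k\sqrt{T_k}\big).$$

Divide by $\Pi_{k-1}^2=\sigma_k^2\Pi_k^2$, and put $X_k=(T_k+U_k)/\Pi_k^2$. Insert the first inequality of (4.1), and absorb $C\alpha_k^2\bar e_k^2$ into the left side. For some $\vartheta'>0$ and some $k_0$, this gives

$$X_k+\vartheta'\bar e_k^2\le X_{k-1}+C\big(D_k^2+\bar\epsilon_k^2+\bar\epsilon_k\sqrt{X_k}\big)\qquad(k>k_0).\tag{4.3}$$

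*Step 3: combining the estimates.* Fix $n$, and let $R=1+\max_{k_0\le k\le n}D_k$. The constants below do not depend on $n$. Summing (4.3) and using $\sum\bar\epsilon_k<\infty$, we get, for $k_0\le k\le n$,

$$X_k+\vartheta'\sum_{k_0<j\le k}\bar e_j^2\le CkR^2+C\max_{k_0\le j\le k}\sqrt{X_j}.$$

This first implies $\max_{k_0\le j\le k}X_j\le CkR^2$. Together with the Cauchy–Schwarz inequality, it then gives

$$\sum_{k_0<j\le k}\bar e_j^2\le CkR^2,\qquad\sum_{k_0<j\le k}\bar e_j\le CkR.\tag{4.4}$$

The sequence $\alpha_k^2$ is nonincreasing. Summation by parts in (4.1) shows that, for $k_0\le k_1<k\le n$,

$$D_k\le D_{k_1}+CR\Big(k_1\alpha_{k_1}^2+\sum_{j>k_1}\alpha_j^2\Big).$$

Monotonicity and summability imply $k\alpha_k^2\to0$. We can therefore choose $k_1$, independently of $n$, so that the last term is at most $R/2$. Then $R\le2+2\max_{k_0\le k\le k_1}D_k$, so $\{D_k\}$ is bounded.

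By (4.4), $\alpha_k\bar e_k\le C\sqrt k\,\alpha_k\to0$. Now (4.1) shows that $\{\bar r_k\}$ is bounded. ∎

The next proposition shows that the order $\Pi_k$ cannot be improved. It does not require Assumption 1. In both parts, $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R$, $g=0$, $B=0$, $b=0$ and $y_0=\lambda_0=0$.

**Proposition 3.**

*(a) Suppose that $\inf\tau_k>0$ and that $\{\alpha_k\}$ and $\{\epsilon_k\}$ are bounded. Take $f=0$, $A=M$ and $x_0=1/M$. If $M$ is large enough, then $r_k\ge\Pi_k^2$ for all $k$. If in addition $\sum(\alpha_k^2+\epsilon_k^2)<\infty$, then $r_k/\Pi_k$ has a positive limit.*

*(b) Suppose that $\delta\gamma=1$ and $\epsilon_k=0$ for all $k$. Take $f(x)=\frac{\sigma_1}{\delta\tau_1}\max\{0,x-1\}$, $A=1$ and $x_0=\sigma_1$. Then $r_k=\sigma_1\Pi_k$ for all $k$.*

**Proof.** (a) Put $\hat r_k=M\hat x_k$ and $\Theta_k=\hat r_k+\mathrm i\sqrt\delta M\lambda_k$, so that $\Theta_0=r_0=1$. The scheme becomes

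$$(1-\mathrm i\sqrt\delta M\tau_k)\Theta_k=\Theta_{k-1}-\nu\alpha_k(\hat r_k-r_k)-\delta\tau_k\epsilon_kr_k,\qquad\sigma_kr_k=r_{k-1}+(\sigma_k-1)\hat r_k.$$

In particular, $|r_k|\le|r_{k-1}|+|\Theta_k|$. For large $M$ we can absorb the terms containing $|\Theta_k|$, which gives

$$|\Theta_k|\le\frac CM\big(|\Theta_{k-1}|+(\alpha_k+\epsilon_k)|r_{k-1}|\big),$$

with $C$ independent of $k$ and $M$.

Let $t_k=|\Theta_k|/r_{k-1}$, so that $t_1\le C/M$. If $r_{k-1}>0$ and $t_k\le1/\sup_j\sigma_j$, then

$$r_k\ge\sigma_k^{-2}r_{k-1},\qquad t_{k+1}\le\frac CM(t_k+\alpha_{k+1}+\epsilon_{k+1}).$$

For large $M$, these inequalities hold for all $k$ by induction. Hence $r_k\ge\Pi_k^2$.

Take $M$ so large that also $C/M\le1/2$. If $\{\alpha_k\}$ and $\{\epsilon_k\}$ are square summable, then so is $\{t_k\}$, and therefore $\sum\alpha_kt_k<\infty$. The product

$$\frac{r_k}{\Pi_k}=\prod_{j=1}^k\Big(1+\frac{\alpha_j}\delta\,\frac{\hat r_j}{r_{j-1}}\Big)$$

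has positive factors and converges absolutely, so its limit is positive.

(b) For $k\ge1$, set $\hat x_k=\lambda_k=0$ and $x_k=\sigma_1\Pi_k$. Then $x_1=1$ and $q_1=(-\sigma_1/\delta,0)$, so (2.2) holds at $k=1$ with the subgradient $\sigma_1/(\delta\tau_1)\in\partial f(1)$. For $k\ge2$ it holds with $q_k=\xi_k=0$. The trajectory of PDSA is unique, which proves the claim. ∎

**Remark 2.** In (a), replacing $f$ by $f(x)=Mx$ and $\lambda_0$ by $-1$ leaves the primal iterates unchanged. Under the hypotheses of Theorem 2, all three quantities in that theorem then have exact order $\Pi_k$.

**Remark 3.** Under the hypotheses of Theorem 2, we can measure what [1] gains by relaxing the equality of [8]. If $\beta_{k+1}=\sigma_k\beta_k$, then $\Pi_k=\beta_1/\beta_{k+1}$, and the rate $1/\beta_k$ is already attained on a scalar problem. Under the inequality, the polyhedral rate improves on $1/\beta_k$ by exactly the order of $\prod_{j\le k}\beta_{j+1}/(\sigma_j\beta_j)$.

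## 5. Trade-off between the two rates

Proposition 3 shows that fast convergence on polyhedral problems requires large steps. Theorem 1 shows that no time scale can repair the damage that large steps do to the worst case.

**Theorem 3.** *Suppose either that $\inf\alpha_k\beta_k>0$ and $\sup\epsilon_k<\infty$, or that $\delta\gamma=1$ and $\epsilon_k=0$ for all $k$. Let the parameters otherwise be arbitrary. If $W_n=o(n^{-1/2})$, then there is a fixed scalar polyhedral instance on which*

$$\|r_k\|\ge\exp(-o(\sqrt k)).$$

*If moreover $W_n=O(n^{-p})$ with $1/2<p\le1$, then on this instance, for some $C$ and all $k\ge1$,*

$$\|r_k\|\ge\begin{cases}\exp(-Ck^{1-p}),&p<1,\\(k+1)^{-C},&p=1.\end{cases}$$

*Conversely, let $1/2<p\le1$, $\alpha_k=k^{-p}$, $\beta_k=k^p$, $\delta\le1$, $\delta\gamma\ge1$ and $\epsilon_k=0$. Then $W_n=O(n^{-p})$, and on every polyhedral instance*

$$|\Phi(w_k)-\Phi^*|+\|r_k\|+\operatorname{dist}(w_k,\mathbb S)=\begin{cases}O\Big(\exp\Big(-\dfrac{k^{1-p}}{\delta(1-p)}\Big)\Big),&p<1,\\[8pt]O(k^{-1/\delta}),&p=1.\end{cases}$$

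**Proof.** Suppose that $W_n=o(n^{-1/2})$. The first inequality of (3.6) gives $a_k\to0$. Hence $\{\alpha_k\}$ is bounded and $\log\sigma_k\le Ca_k$. Proposition 3 supplies an instance with $r_k\ge\Pi_k^2$.

For large $N$, we have $\max_{N/2<n\le N}W_n<\kappa N^{-1/2}$. The second inequality of (3.6) then forces

$$\sum_{N/2<k\le N}a_k\le\frac N\kappa\max_{N/2<n\le N}W_n.$$

Summing over dyadic $N$ gives $\log(1/\Pi_k)=o(\sqrt k)$. If $W_n=O(n^{-p})$, the same sum is $O(k^{1-p})$ for $p<1$ and $O(\log(k+1))$ for $p=1$. This proves the lower bounds.

For the converse, apply Corollary 1 and Theorem 2. Since $\sum\alpha_k^2<\infty$, we have $\log(1/\Pi_k)=\delta^{-1}\sum_{j\le k}j^{-p}+O(1)$, which gives the stated rates. ∎

**Example 1.** The LAD-LASSO problem in [1, Example 1, Case I] is polyhedral. It is solved there with $\gamma=2$, $\delta=0.6$, $\alpha_k=1/k$, $\beta_k=k$ and $\epsilon_k=k^{-3}$. For these values, $\Pi_k\asymp k^{-5/3}$, and $\epsilon_k/\Pi_k\asymp k^{-4/3}$ is summable.

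Theorem 2 gives the rate $O(k^{-5/3})$ for every data set. By Proposition 3, the exponent $5/3$ cannot be raised over the class of polyhedral problems. By Lemma 1 and Theorem 1, the same parameters satisfy $0<\limsup_{n\to\infty}nW_n<\infty$.

## 6. Conclusion

Without strong convexity, the step sizes limit PDSA in two ways. For $\alpha_k=k^{-p}$ with $1/2\le p\le1$, no time scale improves the uniform worst-case order $k^{-p}$ obtained by Li, Zhao and Sun. On polyhedral problems, under the hypotheses of Theorem 2, their bound improves to $\prod_{j\le k}(1+\alpha_j/\delta)^{-1}$ and no further. For the parameters covered by Theorem 3, keeping the $O(1/k)$ guarantee permits any polynomial rate on polyhedral problems, but nothing faster on that whole class.

These results concern predetermined parameters and the unmodified algorithm. They do not cover adaptive rules or restarts, which give linear convergence for other primal-dual methods on linear programs [18]. The corresponding trade-offs for bounded constraint operators and for partially strongly convex objectives are not settled here.
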